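# Computational Hardness of Offline Zero-Sum Markov Games under Unilateral Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline learning in two-player zero-sum Markov games with general function approximation. Unilateral coverage makes this problem statistically tractable, but the known algorithms search over an entire policy class, whereas their single-agent counterparts are oracle efficient. We show that this difference is inherent. For every $\alpha>0$, we construct games with $S$ states, two actions, known deterministic transitions and a Bellman-complete value class in which $S^{\alpha}$ trajectories suffice. Yet with $S^{1-\alpha}$ trajectories no polynomial-time learner improves on random play, unless Hitting Set has a randomized fixed-parameter algorithm. The usual regression and pessimistic-critic oracles run in polynomial time on these games, so they do not help. For oracles that optimize over one step at a time, we prove an unconditional exponential lower bound at constant concentrability. We also give a sample-efficient algorithm for explicit model classes, which runs in polynomial time when the opponent affects the transitions at a bounded number of steps.

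## 1 Introduction

In offline learning for zero-sum Markov games, a learner receives logged trajectories and must return a policy that no opponent can exploit. The standard data requirement is *unilateral coverage*: the data cover some Nash equilibrium and every deviation from it by one player [4, 20]. Under this requirement, Zhang, Bai and Jiang [19] showed that a Bellman-complete value class and a policy class give a sample complexity independent of the number of states. Their guarantee is information-theoretic, since it minimizes a pessimistic estimate over all policies in the class.

For a single agent, such a search is unnecessary. One runs a no-regret algorithm at every state against a pessimistic critic, and averages the regret bounds under the state distribution of an optimal policy [16, 18]. The same decomposition handles constrained problems [9].

In a game, this argument breaks down. The opponent's best response changes from one iteration to the next, and the state distribution changes with it. The failure of one argument does not rule out a different algorithm, so we ask:

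> *Can zero-sum Markov games be learned under unilateral coverage and general function approximation by a method that is both sample efficient and oracle efficient?*

By oracle efficient we mean that the method runs in polynomial time given the subroutines of the single-agent theory, such as regression, linear minimization and pessimistic policy evaluation. An oracle for the whole min-max problem is excluded.

The answer is no, and each half of the actor-critic scheme presents its own obstacle.

First, policy optimization is hard even when evaluation is free (Theorem 2). Our games have known transitions and one costly action at an unknown location. A learner that has not seen this location must prevent the opponent from steering the game to a state of its choice. A small hitting set of a given set system yields such a policy. Conversely, a small hitting set can be extracted by playing against any such policy.

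Second, evaluation is hard even when the learner has only two policies to choose from (Theorem 4). This bound needs no complexity assumption. It applies to every oracle that optimizes over one step of the value class at a time.

We also locate the source of the first obstacle. For an explicit list of candidate games, polynomial time suffices when the opponent affects the transitions at a bounded number of steps (Theorem 1). For polylogarithmic horizon the same algorithm takes quasi-polynomial time, and quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis (ETH). Table 1 places these results among earlier ones.

**Table 1.** Offline learning under partial coverage. $C$ is the concentrability coefficient, $B$ the number of opponent actions, and $R$ the number of steps at which the opponent affects transitions. Sample upper bounds omit horizon, action and accuracy factors.

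| Result | Setting | Samples | Computation |
|---|---|---|---|
| [4, 17] | Tabular games | $\widetilde O(CS)$ | Polynomial |
| [20] | Linear games | Polynomial in dimension | Polynomial |
| [16] | MDPs, value and policy classes | Independent of $S$ | Oracle efficient |
| [19] | Games, value and policy classes | Independent of $S$ | Search over policies |
| **Theorem 1** | Games, candidate list $\mathcal M$ | $O(C\log\lvert\mathcal M\rvert)$ | $(SB)^{O(R)}\cdot$ polynomial |
| **Theorem 2** | Games, list and complete value class | $S^{1-\alpha}$ do not suffice | Any polynomial time |
| **Theorem 4** | Games, complete value class, $C\le16$ | $2^{\Omega(H)}$ samples or calls needed | Stagewise oracles |

### 1.1 Related work

**Offline Markov games.** Cui and Du [4] introduced unilateral concentrability and showed that covering the equilibrium alone is insufficient. The efficient algorithms for tabular and linear games [4, 17, 20] rely on pointwise confidence bonuses, which a general value class does not supply. The closest work is [19]. To our knowledge, the computational complexity of its setting was open. Recent work on KL-regularized games [2] concerns a different objective.

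**Hardness of planning.** Planning is hard in robust MDPs with non-rectangular uncertainty [15] and in stochastic games with several objectives [3]. Such results do not imply hardness of offline learning. A learner only has to compete with a covered policy, and it can shrink the uncertainty set by using more data. In MDPs these two facts remove the difficulty. Our reduction must therefore guarantee coverage without letting the data reveal the solution, and it must survive a large surplus of data.

**Hardness of reinforcement learning.** Lower bounds for online learning appear in [5, 7, 8]. Theorem 4 adapts an idea of Golowich, Moitra and Rohatgi [7]: regression is uninformative when all open-loop action sequences induce the same state marginals. They use it to show that exploration is hard. We use it where the data already provide the coverage needed for learning.

**Techniques.** Our reduction turns Marx's hashing construction for monotone circuits [11] into a repeated game. It uses a disperser to enlarge the resulting gap, a device used for monotone minimization problems by Umans [14]. Our algorithm combines likelihood-based pessimism [13], statewise no-regret updates [9, 16, 18] and counterfactual weights [21]. Conditioning on a few adversarial steps to stabilize an occupancy measure also appears in the online work [12].

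## 2 Preliminaries

**Notations.** We write $[u]=\{1,\dots,u\}$, $\mathbb Z_N$ for the integers modulo $N$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Zero-sum Markov games

A game $G$ has disjoint layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states in total. The action sets $\mathcal A$ and $\mathcal B$ have sizes $A,B\ge2$. At step $h$ the *learner* plays $a_h\in\mathcal A$ and the *opponent* simultaneously plays $b_h\in\mathcal B$. A cost and a next state $(c_h,s_{h+1})$ are then drawn from a finitely supported distribution $P_G(\cdot\mid s_h,a_h,b_h)$, where $s_{H+1}$ is a dummy state. Costs are nonnegative, and the total cost from any state is at most 1. The game is *turn-based* if at each state only one player's action matters.

Policies may be randomized and history-dependent unless they are called Markov. Let $J_G(\pi,\nu)$ be the expected total cost when the learner plays $\pi$ and the opponent plays $\nu$. We drop the subscript for the true game $G^*$ and define

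$$
v^*=\min_\pi\max_\nu J(\pi,\nu),\qquad \mathrm{Gap}(\pi)=\max_\nu J(\pi,\nu)-v^*.
$$

The learner's marginal in an $\varepsilon$-approximate Nash or coarse correlated equilibrium has gap at most $2\varepsilon$. Our lower bounds therefore apply to these solution concepts as well. The running time of a learner includes the time needed to execute the policy it returns.

### 2.2 Offline dataset and unilateral concentrability

The dataset consists of $n$ independent trajectories of a pair of behavior policies. Let $\mu_h$ be the law of $(s_h,a_h,b_h)$ in the data, and let $d_h^{\pi,\nu}$ be its law under $(\pi,\nu)$.

**Assumption 1 (Unilateral concentrability [4]).** There is a Markov Nash equilibrium $(\pi^*,\nu^*)$ such that $d_h^{\pi^*,\nu}\le C\mu_h$ and $d_h^{\pi,\nu^*}\le C\mu_h$ for all $h$, $\pi$ and $\nu$.

In our lower bounds both behavior policies are uniform, and the learner knows this.

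### 2.3 Function approximation

We consider two forms of prior knowledge. A *candidate list* $\mathcal M$ is an explicit list of games that contains $G^*$. A *value class* $\mathcal F$ is a set of $[0,1]$-valued functions of $(s,a,b)$. We write $\mathcal F_h$ for its restriction to layer $h$ and set $\mathcal F_{H+1}=\{0\}$.

**Definition 1.** A value class is *complete* if, for every pair of Markov policies $(\pi,\nu)$, it contains the action-value function $Q^{\pi,\nu}$, and for all $h$ and $f\in\mathcal F_{h+1}$ the backup

$$
(s,a,b)\mapsto \mathbb E\big[c_h+f(s_{h+1},\pi,\nu)\mid s,a,b\big]
$$

belongs to $\mathcal F_h$. Here $f(s,\pi,\nu)$ averages $f$ over the actions of the two policies.

Since all Markov pairs are allowed, this includes closure under minimax and best-response backups.

A *cube of dimension $d$* is the set of $[0,1]$-valued functions that are constant on each of $d$ given disjoint sets and zero elsewhere. A union of $K$ such cubes has sup-norm metric entropy at most $\ln K+d\ln\lceil1/\varepsilon\rceil$ at scale $\varepsilon$.

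## 3 Main results for offline zero-sum games

### 3.1 An actor-critic algorithm with memory

We first show how far the single-agent method extends. Let $\mathcal R\subseteq[H]$ be a set of $R$ steps outside which the law of the next state does not depend on the opponent's action. Costs may depend on that action at every step. The choice $\mathcal R=[H]$ is always valid.

Define the augmented state

$$
\sigma_h=\big(s_h,\,(s_j,b_j)_{j\in\mathcal R,\,j<h}\big).
$$

It determines $\sigma_j$ for every earlier $j\in\mathcal R$. If $\nu$ is a deterministic function of the augmented state, let $y^\nu(\sigma_h)$ be 1 when $\nu(\sigma_j)=b_j$ for all these $j$, and 0 otherwise. The probability of reaching $\sigma$ under $(\pi^*,\nu)$ is $y^\nu(\sigma)$ times a factor that does not depend on $\nu$. The actor can therefore account for the changing state distribution without knowing $\pi^*$.

> **Algorithm 1**
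>
> **Input:** dataset, list $\mathcal M$, steps $\mathcal R$, confidence $\delta\in(0,1)$.
>
> 1. Keep one uniformly random transition from each trajectory. Let $\mathcal L(G)$ be the likelihood of their outcomes under $G$. With $\beta=\ln(2|\mathcal M|/\delta)$, set $\widehat{\mathcal M}=\{G\in\mathcal M:\mathcal L(G)\ge e^{-\beta}\max_{G'}\mathcal L(G')\}$.
> 2. Set $T=\lceil nB^{2R}\ln A\rceil$ and $\eta=\sqrt{8\ln A/T}$. Let $\pi_1$ be uniform.
> 3. For $t=1,\dots,T$:
>    - Find $G_t\in\widehat{\mathcal M}$ and $\nu_t$ maximizing $J_G(\pi_t,\nu)$, with $\nu_t$ a deterministic function of the augmented state.
>    - Let $q_t(\sigma,a)$ be the cost-to-go in $G_t$ of playing $(a,\nu_t(\sigma))$ at $\sigma$ and following $(\pi_t,\nu_t)$ afterwards.
>    - Set $\pi_{t+1}(a\mid\sigma)\propto\pi_t(a\mid\sigma)\exp\big(-\eta\,y^{\nu_t}(\sigma)\,q_t(\sigma,a)\big)$.
>
> **Return:** the iterate $\widehat\pi$ with the smallest $J_{G_t}(\pi_t,\nu_t)$.

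**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns a policy with*

$$
\mathrm{Gap}(\widehat\pi)\le3\varepsilon_n,\qquad \varepsilon_n=H\sqrt{\frac{3C\ln(2|\mathcal M|/\delta)}{n}}.
$$

*The number of arithmetic operations is $(SB)^{O(R)}$ times a polynomial in the size of the input.*

The proof is in Appendix A. The case $R=0$ covers MDPs and games in which only the learner controls the transitions.

### 3.2 Hardness of policy optimization

We now show that the factor $(SB)^{O(R)}$ cannot be made polynomial. In Hitting Set, one is given a family $\mathcal E$ of subsets of $[u]$ and an integer $k$, and must decide whether some set of at most $k$ elements meets every member of $\mathcal E$.

**Assumption 2.** No bounded-error randomized algorithm solves Hitting Set in time $g(k)(u+|\mathcal E|)^{O(1)}$ with $g$ computable.

Hitting Set is W[2]-complete [6], so this is the randomized form of $\mathrm{FPT}\ne\mathrm W[2]$. For a quantitative bound we use randomized ETH, which states that 3-SAT on $v$ variables has no bounded-error algorithm with running time $2^{o(v)}$.

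**Theorem 2.** *Fix $\alpha\in(0,1/2)$. There is a family of instances, each consisting of a list $\mathcal M$ of at most $2S$ games and a value class $\mathcal F$, with the following properties.*

1. *The games in $\mathcal M$ are deterministic and turn-based, with $A=B=2$ and $H\le(\log S)^{O(1/\alpha)}$. They have the same transitions. In each, one action at one final state costs 1 and all other costs are zero.*
2. *For each game in $\mathcal M$, uniform play satisfies Assumption 1 with $C\le S^{\alpha/2}$, and $\mathcal F$ is complete. The class $\mathcal F$ is a union of at most $S$ cubes of dimension at most $S^{\alpha/2}$.*
3. *With $\lceil S^\alpha\rceil$ trajectories and $S^{\mathrm{polylog}\,S}$ operations, Algorithm 1 attains expected gap $o(1)$ as $S\to\infty$.*
4. *Let $\varepsilon>0$ be constant. Under Assumption 2, no learner that is given $\mathcal M$, $\mathcal F$ and at most $S^{1-\alpha}$ trajectories, and runs in time $S^{O(1)}$, has expected gap at most $1/2-\varepsilon$ in every game of every instance. Under randomized ETH, the same holds for time $S^{o(\sqrt{\log S})}$.*

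The accuracy and the sample exponent in the last item are both optimal on this family. Uniform play has gap at most $1/2$ without any data, and $O(S)$ trajectories reveal the costly action with probability $0.99$.

The proof, in Appendix B, rests on a gadget in which the opponent repeatedly names a member of $\mathcal E$ and the learner answers with one of its elements. Each answer opens a few exits. A learner who knows a hitting set uses only $k$ different answers, so few exits are ever open. A hashing step lets the opponent force a new answer in every round, unless the learner exposes a small hitting set. New answers eventually open almost every exit.

Two further steps give coverage. The learner randomly shifts the exit labels, so the data distribution can cover the exits without depending on the hitting set. We then arrange copies of the gadget in a tree. Covering the interior of a gadget costs a large factor in $C$, but this factor is paid only once, whatever the depth of the tree.

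### 3.3 Consequence for oracle-efficient algorithms

Consider the following oracles, with rational inputs and Markov policies given as tables.

- **Regression and linear minimization.** Minimize a linear or convex quadratic function over $\mathcal F$, over $\mathcal F_h$, or over the convex hull of either.
- **Pessimistic or optimistic critic [16].** Given $(\pi,\nu)$ and $\lambda\ge0$, minimize over $f\in\mathcal F$
$$
\pm f_1(s_1,\pi,\nu)+\lambda\sum_h\Big(\Lambda_h(f_h,f_{h+1})-\min_{g\in\mathcal F_h}\Lambda_h(g,f_{h+1})\Big),
$$
where $\Lambda_h(g,f)$ is the empirical mean of $(g(s_h,a_h,b_h)-c_h-f(s_{h+1},\pi,\nu))^2$.
- **Planning.** Compute a best response, an equilibrium or an occupancy ratio in any candidate game. Given $\pi$, find the worst opponent and the worst candidate consistent with the data.

**Corollary 3.** *Under Assumption 2, no polynomial-time algorithm with these oracles attains expected gap $1/4$, for all complete value classes and all data satisfying Assumption 1, from a number of trajectories polynomial in $C$, $H$, $A$, $B$, $\log S$ and the metric entropy of $\mathcal F$ at scale $S^{-O(1)}$. This holds even if time polynomial in $S$ is allowed.*

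### 3.4 Hardness of policy evaluation

Theorem 2 is conditional, and its concentrability grows with $S$. Both restrictions can be removed if the value class is accessed one step at a time, as in fitted value iteration.

**Definition 2.** A *stagewise oracle* takes a step $h$ and any continuous real function $\Psi$ on $[0,1]^{\mathcal S_h\times\mathcal A\times\mathcal B}$. It returns the full table of the lexicographically first minimizer of $\Psi$ over the compact class $\mathcal F_h$. A *stagewise learner* sees the data and has unlimited computation, but accesses $\mathcal F$ only through this oracle.

**Theorem 4.** *For every $H\ge3$ there is a finite set of instances $(G,\mathcal F)$ with the following properties.*

1. *$G$ is turn-based with $A=B=2$, and uniform play satisfies Assumption 1 with $C\le16$.*
2. *$\mathcal F$ is complete, and each $\mathcal F_h$ is a union of at most $2^H$ cubes of dimension at most 12.*
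3. *Given the full description of $\mathcal F$, $O(H^4)$ trajectories suffice for expected gap $0.01$.*
4. *Every stagewise learner with at most $2^{H/2-1}$ trajectories and at most $2^{H/2-1}$ oracle calls has expected gap at least $1/2-O(H2^{-H/2})$ on some instance.*

The proof is in Appendix C. In these games the learner makes a single binary choice, so the entire difficulty lies in deciding which choice is exploitable.

## 4 Conclusion

Unilateral coverage and Bellman completeness make offline zero-sum games statistically tractable, but they do not make them computationally tractable. Under a standard complexity assumption, polynomial-time learners can need nearly as many trajectories as there are states, even with a pessimistic critic at hand. With stagewise oracles the cost is exponential in the horizon, unconditionally. For explicit model classes, polynomial time suffices when the opponent affects the transitions at a bounded number of steps. Two questions remain: whether Theorem 2 holds at constant concentrability, and whether the exponent in Theorem 1 must grow linearly in $R$.

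## Appendix A. Analysis of Algorithm 1

We begin with a standard likelihood bound. Write

$$
e_G(s,a,b)=\mathrm{TV}\big(P_G(\cdot\mid s,a,b),\,P_{G^*}(\cdot\mid s,a,b)\big).
$$

**Lemma 5.** *With probability at least $1-\delta$, we have $G^*\in\widehat{\mathcal M}$, and $\sum_h\mathbb E_{d_h^{\pi^*,\nu}}[e_G]\le\varepsilon_n$ for all $G\in\widehat{\mathcal M}$ and all $\nu$.*

*Proof.* The retained triples $(s,a,b)$ are i.i.d. from $\bar\mu=\frac1H\sum_h\mu_h$. Let

$$
\chi_G=\mathbb E_{\bar\mu}\Big[1-\sum_o\sqrt{P_G(o\mid s,a,b)\,P_{G^*}(o\mid s,a,b)}\Big],
$$

where $o$ ranges over outcomes. Then

$$
\mathbb E\frac{\mathcal L(G)}{\mathcal L(G^*)}\le1,\qquad
\mathbb E\sqrt{\frac{\mathcal L(G)}{\mathcal L(G^*)}}=(1-\chi_G)^n\le e^{-n\chi_G}.
$$

By Markov's inequality, $\mathcal L(G)>e^\beta\mathcal L(G^*)$ has probability at most $e^{-\beta}$. If $n\chi_G>3\beta/2$, then $\mathcal L(G)\ge e^{-\beta}\mathcal L(G^*)$ has probability at most $e^{\beta/2-n\chi_G}\le e^{-\beta}$. By a union bound, with probability at least $1-\delta$, the set $\widehat{\mathcal M}$ contains $G^*$ and all its members have $\chi_G\le3\beta/(2n)$.

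The inequality between total variation and Hellinger distance gives $\mathbb E_{\bar\mu}[e_G^2]\le2\chi_G$. By Cauchy–Schwarz and Assumption 1,

$$
\sum_h\mathbb E_{d_h^{\pi^*,\nu}}[e_G]\le H\sqrt{C\,\mathbb E_{\bar\mu}[e_G^2]}\le\varepsilon_n.\qquad\blacksquare
$$

**Lemma 6.** *There are numbers $x(\sigma)\ge0$, summing to at most $B^R$ in each layer, such that in the true game $\mathbb P^{\pi^*,\nu}(\sigma_h=\sigma)=x(\sigma)\,y^\nu(\sigma)$ for every deterministic function $\nu$ of the augmented state.*

*Proof.* Let $x(\sigma)$ be the probability of reaching $\sigma$ when the learner plays $\pi^*$ and the opponent plays, at the steps in $\mathcal R$, the fixed sequence $(b_j)$ recorded in $\sigma$. The opponent's other actions are irrelevant, since they affect neither the transitions nor the Markov policy $\pi^*$. For each of the at most $B^R$ sequences, these probabilities sum to one.

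If $y^\nu(\sigma)=0$, then $\sigma$ is unreachable under $\nu$. If $y^\nu(\sigma)=1$, then $\nu$ plays the recorded actions along every state path consistent with $\sigma$. Each such path therefore has the same probability as under the fixed sequence. $\blacksquare$

*Proof of Theorem 1.* Work on the event of Lemma 5. Let $V_t(\sigma)=q_t(\sigma,\pi_t)\in[0,1]$, with $V_t=0$ after step $H$, so that $V_t(\sigma_1)=J_{G_t}(\pi_t,\nu_t)$. Let $\mathbb E_t$ denote expectation in the true game under $(\pi^*,\nu_t)$. Telescoping gives

$$
\begin{aligned}
V_t(\sigma_1)-J(\pi^*,\nu_t)
={}&\sum_h\mathbb E_t\big[q_t(\sigma_h,\pi_t)-q_t(\sigma_h,\pi^*)\big]\\
&+\sum_h\mathbb E_t\big[q_t(\sigma_h,a_h)-c_h-V_t(\sigma_{h+1})\big].
\end{aligned}
$$

**Error of the critic.** Given $(\sigma_h,a_h,b_h)$, the number $q_t(\sigma_h,a_h)$ is the expectation of $c_h+V_t(\sigma_{h+1})\in[0,2]$ under $P_{G_t}$. The second sum is therefore at most $2\sum_h\mathbb E_t[e_{G_t}(s_h,a_h,b_h)]\le2\varepsilon_n$.

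**Regret of the actor.** By Lemma 6, the first sum, added over $t$, equals

$$
\sum_\sigma x(\sigma)\sum_{t=1}^Ty^{\nu_t}(\sigma)\big(q_t(\sigma,\pi_t)-q_t(\sigma,\pi^*)\big).
$$

Exponential weights with our $\eta$ has regret at most $\sqrt{(T/2)\ln A}$ on any sequence of losses in $[0,1]$ [1, Theorem 2.2]. The display is thus at most $HB^R\sqrt{(T/2)\ln A}\le TH/\sqrt{2n}\le T\varepsilon_n$.

Since $J(\pi^*,\nu_t)\le v^*$, we obtain $\min_tV_t(\sigma_1)\le v^*+3\varepsilon_n$. Against $\pi_t$, the opponent faces an MDP on augmented states, so a deterministic function of $\sigma$ is a best response. As $G^*\in\widehat{\mathcal M}$, it follows that $V_t(\sigma_1)\ge\max_\nu J(\pi_t,\nu)$. This proves the bound on the gap.

Each iteration runs dynamic programming for each candidate on at most $S(SB)^R$ augmented states, which gives the operation count. $\blacksquare$

## Appendix B. Proof of Theorem 2 and Corollary 3

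### B.1 Parameters and two combinatorial lemmas

Let $r=\lceil20/\alpha\rceil$. Consider a Hitting Set instance with $k\ge1$ and a nonempty family $\mathcal E$ of nonempty subsets of $[u]$. Take any integer

$$
\ell\ge\max\{k^2,\ \log_2u,\ \log_2|\mathcal E|,\ \ell_0\},
$$

where $\ell_0$ is fixed below. Let $N$ be the power of two in $[\ell^{4r},2\ell^{4r})$, and set

$$
W=2^\ell,\qquad D=\ell^3,\qquad m=\lceil r\ell/\log_2N\rceil,\qquad H=2+m(1+5N)\ell.
$$

The numbers $N,D,H$ are polynomial in $\ell$, and $k\le\sqrt\ell$. We can therefore choose $\ell_0\ge5$, depending only on $r$, so that

$$
(\ell^2N^4)^k\le W,\qquad 2ND\le W,\qquad 4H\le W.\tag{1}
$$

From the definition of $m$ and from $kD+1\le\ell^4\le N^{1/r}$, we also have

$$
m\le\ell,\qquad W^r\le N^m\le W^{r+1},\qquad (kD+1)^m\le W^2.\tag{2}
$$

Let $\mathcal P$ be the set of the first $\ell N^2$ primes. The $j$-th prime is at most $j^2$ for $j\ge2$, so all of them are at most $\ell^2N^4$.

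**Lemma 7.** *For every $U\subseteq[u]$ with $|U|\le N$, there is $p\in\mathcal P$ such that the elements of $U$ are distinct modulo $p$.*

*Proof.* The product of the positive differences of elements of $U$ is at most $W^{N^2/2}$. It has at most $\ell N^2/2$ distinct prime factors, so some $p\in\mathcal P$ does not divide it. $\blacksquare$

For a map $\Gamma:[u]\times[D]\to\mathbb Z_N$, write $\Gamma(U)$ for the image of $U\times[D]$. Call $\Gamma$ *dispersing* if $|\Gamma(U)|\ge(1-\ell^{-2})N$ whenever $|U|=N$.

**Lemma 8.** *A uniformly random $\Gamma$ is dispersing with probability at least $1/2$.*

*Proof.* Fix $U$ of size $N$ and $Y\subseteq\mathbb Z_N$ with $|Y|\ge\ell^{-2}N$. The probability that $\Gamma(U)$ avoids $Y$ is at most $(1-\ell^{-2})^{ND}\le e^{-\ell N}$. There are at most $(2W)^N$ pairs $(U,Y)$, and $2We^{-\ell}=2(2/e)^\ell\le1/2$. $\blacksquare$

### B.2 Construction

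Fix any $\Gamma$. For $p\in\mathcal P$, call $I\subseteq\mathbb Z_p$ *valid* if $|I|\le k$ and every $E\in\mathcal E$ has an element whose residue modulo $p$ lies in $I$. The residues of a hitting set of size at most $k$ form a valid set. If some $p$ has no valid set, the reduction rejects at once, so assume that every $p$ has one.

**The gadget.** At the entrance, the learner chooses a shift $\tau\in\mathbb Z_N$. Up to $N$ rounds follow. Round $i$ starts at position $(\tau,i)$ and has five moves.

1. The opponent chooses $p\in\mathcal P$, leading to $(\tau,i,p)$.
2. The learner chooses a valid $I\subseteq\mathbb Z_p$, leading to $(\tau,i,p,I)$.
3. The opponent chooses $E\in\mathcal E$, leading to $(\tau,i,p,I,E)$.
4. The learner chooses an *answer* $x\in E$ with $x\bmod p\in I$, leading to $(\tau,i,x)$.
5. The opponent either chooses $d\in[D]$ and exits with label $\tau+\Gamma(x,d)$, or continues to $(\tau,i+1)$. Continuing in round $N$ exits with label $\tau$.

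Positions that belong to different moves are distinct. After an early exit, the play passes through waiting positions until the gadget has lasted $1+5N$ moves. A waiting position records the label and the time, and has one option. We keep only the positions reached by some play.

**Binary actions.** By (1), every move has at most $W$ options. We replace each position by a complete binary tree of depth $\ell$. Its internal nodes are states owned by the player to move, and its $W$ leaves are mapped onto the options, in a way that does not depend on $\tau$. At the entrance, every shift receives $W/N$ leaves. In move 5, every $d\in[D]$ receives one leaf and the other $W-D$ leaves continue.

**The games.** At the initial state, the opponent either quits or plays. Quitting leads to a cost-free path through the remaining layers. For each sequence $z\in\mathbb Z_N^j$ with $0\le j<m$ there is a copy of the gadget, and playing leads to the copy for the empty sequence. Exiting copy $z$ with label $y$ leads to the sequence $(z,y)$. Each $z\in\mathbb Z_N^m$ is a *final state* in layer $H$, where the learner chooses an action in $\{0,1\}$.

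For $\theta=(z,a)\in\mathbb Z_N^m\times\{0,1\}$, the game $G_\theta$ charges cost 1 for action $a$ at final state $z$, and nothing elsewhere. Let $\mathcal M$ list these $M=2N^m$ games. Each has value 0.

**The value class.** For a final state $z$, let $\mathcal S(z)$ consist of the initial state, all states of the $m$ gadgets indexed by proper prefixes of $z$, and $z$ itself. Let $\mathcal F^z$ be the cube of all $[0,1]$-valued functions that vanish at states outside $\mathcal S(z)$. Set $\mathcal F=\bigcup_z\mathcal F^z$.

All these objects can be built in time $W^{O(r)}$ without knowing a hitting set. The family in Theorem 2 consists of the instances obtained, over all choices of $\ell$ and $\Gamma$, from pairs $(\mathcal E,k)$ that have a hitting set of size at most $k$.

### B.3 Size, completeness and coverage

Each move of a gadget has at most $NW^3+N\le W^4$ positions, and each position contributes fewer than $W$ states. Hence $|\mathcal S(z)|\le HW^5$, and $\mathcal F^z$ has dimension at most $4HW^5\le W^6$. Every state off the quitting path lies in some $\mathcal S(z)$. It follows that

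$$
W^r\le N^m\le S\le N^mW^6\le W^{r+7}.
$$

By the choice of $r$,

$$
W^{10}\le S^{\alpha/2},\qquad S^{1-\alpha/2}\le M\le2S.\tag{3}
$$

Also $H\le14\ell^{4r+2}$ and $\ell\le\log_2S$. This proves item 1 and the bounds on $\mathcal F$ in item 2.

**Lemma 9.** *$\mathcal F$ is complete for every $G_\theta$.*

*Proof.* Every predecessor of a state in $\mathcal S(z)$ lies in $\mathcal S(z)$. Before the last step all costs are zero, so the backup of a function supported on $\mathcal S(z)$ is again supported there and takes values in $[0,1]$. At the last step the backup is the cost function, which belongs to $\mathcal F_H$. Finally, if $\theta=(z,a)$, no cost can be incurred from outside $\mathcal S(z)$. Hence $Q^{\pi,\nu}\in\mathcal F^z$. $\blacksquare$

**Lemma 10.** *If $\mathcal E$ has a hitting set $X^*$ with $|X^*|\le k$, then uniform play satisfies Assumption 1 in every $G_\theta$ with $C\le W^{10}$.*

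*Proof.* Let $\nu^*$ quit. Let $\pi^*$ choose every shift uniformly, choose $I=X^*\bmod p$, answer with an element of $X^*\cap E$, and avoid the costly action. At positions that this rule never reaches, its choice is arbitrary. Both policies are Markov. They form a Nash equilibrium because $J(\pi^*,\nu)=0=J(\pi,\nu^*)$ for all $\pi,\nu$.

**Probability under uniform play.** The exit label of a gadget is the uniform shift plus a quantity independent of it. Each sequence of length $j\le m$ is therefore reached with probability exactly $\frac12N^{-j}$.

Condition on entering a gadget. By (1), position $(\tau,i)$ is reached with probability

$$
\frac1N\Big(1-\frac DW\Big)^{i-1}\ge\frac1{2N}.
$$

Every other position after the entrance is reached from some $(\tau,i)$ by at most five choices, followed by forced moves. Each choice has probability at least $1/W$. Each node in the binary tree of a position is reached from its root with probability at least $1/W$. Every state of the gadget thus has conditional probability at least $W^{-6}/(2N)\ge W^{-7}$.

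There are four joint actions. So at every state $s$ belonging to a sequence of length $j\le m$,

$$
\mu_h(s,a,b)\ge\tfrac18N^{-j}W^{-7}.
$$

**Probability under $\pi^*$.** Whatever the opponent does, the exit label lies in $\tau+(\Gamma(X^*)\cup\{0\})$. This is a uniformly random translate of a fixed set with at most $kD+1$ elements. Given the history before the gadget, any particular label has probability at most $(kD+1)/N$. A sequence of length $j$ is therefore reached with probability at most $((kD+1)/N)^j$.

By (2), the ratio $d_h^{\pi^*,\nu}/\mu_h$ is at most $8(kD+1)^mW^7\le8W^9\le W^{10}$ on the gadgets and final states. At the initial state and on the quitting path, $\mu_h\ge1/8$. These are the only states visited under $\nu^*$. $\blacksquare$

Together with (3), the two lemmas prove item 2. Item 3 follows from Theorem 1 with $\mathcal R=[H]$ and $\delta=1/S$, since then $\varepsilon_n\le H\sqrt{3S^{-\alpha/2}\ln(4S^2)}\to0$.

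### B.4 Extracting a hitting set from a policy

For a final state $z=(z_1,\dots,z_m)$ we define an opponent $\nu_z$. It does not quit. On entering gadget $(z_1,\dots,z_{j-1})$, it sets $U=\varnothing$ and plays each round as follows.

1. Choose the smallest $p\in\mathcal P$ modulo which the elements of $U$ are distinct (Lemma 7).
2. On seeing $I$, form $U_I=\{x\in U:x\bmod p\in I\}$, which has at most $k$ elements. If $U_I$ meets every member of $\mathcal E$, declare *success*. Otherwise choose the first $E\in\mathcal E$ disjoint from $U_I$.
3. Add the answer $x$ to $U$. If $\tau+\Gamma(x,d)=z_j$ for some $d$, take such an exit. Otherwise continue.

After success, or after leaving the path to $z$, it plays action 0.

Before success, every answer is new. Indeed, an answer $x$ satisfies $x\in E$ and $x\bmod p\in I$. If it were already in $U$, it would lie in $E\cap U_I=\varnothing$.

**Lemma 11.** *Suppose $\Gamma$ is dispersing. Let $\pi$ be any policy, and draw $\theta=(z,a)$ uniformly and independently of $\pi$. In the play of $\pi$ against $\nu_z$,*

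$$
\mathbb P(\text{success})\ge1-\frac1\ell-2\,\mathbb E_\theta\big[J_{G_\theta}(\pi,\nu_z)\big].
$$

*Proof.* Fix the random coins of $\pi$. Let $\Omega_j$ be the event that, by the end of the $j$-th gadget, success has been declared or the play has reached $(z_1,\dots,z_j)$. The event $\Omega_0$ is certain. The play in the first $j-1$ gadgets depends only on $z_1,\dots,z_{j-1}$. Condition on these labels, and suppose the play reaches $(z_1,\dots,z_{j-1})$ without success.

Consider the hypothetical play of this gadget in which the opponent chooses primes and sets as above but always continues. It does not depend on $z_j$. The real play agrees with it until the opponent exits with label $z_j$. There are two cases.

- The hypothetical play declares success. Then the real play either exits earlier with label $z_j$ or also declares success.
- It does not. Then it produces a set $U$ of $N$ distinct answers, and the real play exits with label $z_j$ whenever $z_j\in\tau+\Gamma(U)$. This has probability at least $1-\ell^{-2}$.

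Thus $\mathbb P(\Omega_j\mid\Omega_{j-1})\ge1-\ell^{-2}$, and $\mathbb P(\Omega_m)\ge1-m\ell^{-2}\ge1-1/\ell$. Averaging over the coins,

$$
\mathbb P(\text{success})+\mathbb P(\text{the play reaches }z)\ge1-1/\ell.
$$

The bit $a$ is independent of $z$ and of all actions played. Hence $\mathbb E_\theta[J_{G_\theta}(\pi,\nu_z)]=\frac12\mathbb P(\text{the play reaches }z)$. $\blacksquare$

### B.5 The reduction

*Proof of item 4.* Suppose a learner as in item 4 exists. Given $(\mathcal E,k)$, take the smallest admissible $\ell$ with $\ell\ge2/\varepsilon$, and do the following.

1. Draw $\Gamma$ uniformly and build $\mathcal M$ and $\mathcal F$.
2. Sample the $n\le S^{1-\alpha}$ trajectories required by the learner under uniform play, and record all costs as zero.
3. Run the learner to obtain $\widehat\pi$. Draw $z$ uniformly and play $\widehat\pi$ against $\nu_z$. Abort if the learner's time bound is exceeded.
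4. Accept if success is declared.

Success exhibits a hitting set of size at most $k$, so the procedure never accepts a negative instance.

Consider a positive instance, and fix a dispersing $\Gamma$. Uniform play incurs the cost of $G_\theta$ with probability $1/(2M)$. The fabricated data are therefore within total variation $n/(2M)$ of real data from $G_\theta$. Since the value of $G_\theta$ is 0 and gaps lie in $[0,1]$, for every $\theta=(z,a)$ we have

$$
\mathbb E\big[J_{G_\theta}(\widehat\pi,\nu_z)\big]\le\frac12-\varepsilon+\frac n{2M}.
$$

The policy $\widehat\pi$ is independent of $\theta$. By (3), $n/M\le S^{-\alpha/2}\le W^{-10}\le1/\ell$. Lemma 11 gives

$$
\mathbb P(\text{success})\ge2\varepsilon-\frac1\ell-\frac nM\ge\varepsilon.
$$

By Lemma 8, the procedure accepts with probability at least $\varepsilon/2$. Repeating it $O(1/\varepsilon)$ times gives bounded error.

If the learner runs in time $S^{O(1)}$, the total time is $W^{O(r)}=2^{O(k^2)}(u+|\mathcal E|)^{O(1)}$, with constants independent of $k$. This contradicts Assumption 2.

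For the second claim, take a 3-CNF formula on $v$ variables and split the variables into $k=\lceil v^{1/3}\rceil$ nearly equal blocks. Let the universe consist of all assignments to a single block. Put into $\mathcal E$ the set of all assignments to each block and, for each clause, the set of block assignments that satisfy it. A hitting set of size at most $k$ contains exactly one assignment per block, so one exists if and only if the formula is satisfiable. Here $\ell=\Theta(v^{2/3})$ and $\log S=\Theta(\ell)$. Time $S^{o(\sqrt{\log S})}$ is therefore $2^{o(v)}$, contradicting randomized ETH. $\blacksquare$

*Proof of Corollary 3.* We show that every listed oracle runs in polynomial time on our instances, both on real data and on the fabricated data of the reduction.

Convex quadratic programs are solvable in polynomial time [10]. To minimize over $\mathcal F$ or $\mathcal F_h$, solve one program per cube. To minimize over the convex hull, write $f=\sum_zf^z$ with $0\le f^z\le\lambda_z\mathbf 1_{\mathcal S(z)}$ and $(\lambda_z)$ in the simplex, and solve one program.

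For the critic, transitions and costs are deterministic and the class is closed under backups. Hence $\min_g\Lambda_h(g,f_{h+1})=0$ at every step; on fabricated data, take $g=0$ at the last step. What remains is a convex quadratic function of $f$. The planning oracles are computed by dynamic programming in at most $2S$ explicit games.

By items 1 and 2 of Theorem 2, all parameters in the sample bound are at most $S^{\alpha/2}\,\mathrm{polylog}\,S$. For small enough $\alpha$ and large enough $\ell$, any fixed polynomial in them is at most $S^{1-\alpha}$. The reduction above then contradicts Assumption 2. $\blacksquare$

## Appendix C. Proof of Theorem 4

### C.1 Construction

Let $L=H-2$, $K=2^L$ and $X=4^L$. For $j\in[L]$, a *decoder of level $j$* is a map $\phi:[X]\to\{0,1,\bot\}$ that takes each of the values 0 and 1 on exactly $2^{-j}X$ tokens. A token $x\in[X]$ is *alive* if $\phi(x)\ne\bot$, and *dead* otherwise. A game is specified by a bad arm $i^*\in\{0,1\}$ and one decoder $\phi_j$ for each level.

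At step 1 the opponent quits to a cost-free path or plays. At step 2 the learner chooses an arm $i\in\{0,1\}$. At step $j+2$ the state is $(i,x_j)$ with $x_j\in[X]$, and the opponent chooses a bit, which we denote by $b_j$ in this appendix. The first token $x_1$ is uniform.

- On the good arm, all tokens are independent and uniform, and there is no cost.
- On the bad arm, $x_{j+1}$ is uniform among the alive tokens of level $j+1$ if $b_j=\phi_j(x_j)$, and uniform among the dead ones otherwise. The only cost is $\mathbf 1\{b_L=\phi_L(x_L)\}$, at the last step.

For a decoder $\phi$, let $\mathcal F(\phi)$ be the cube of functions of the form $g(i,\phi(x),b)$, set to zero on the quitting path. It has dimension at most 12. An instance has $K$ decoders $\phi_{j,1},\dots,\phi_{j,K}$ for each level. One of them is the true decoder, and we call the others *decoys*. Set $\mathcal F_{j+2}=\bigcup_{\kappa\le K}\mathcal F(\phi_{j,\kappa})$, let $\mathcal F_1$ and $\mathcal F_2$ contain all $[0,1]$-valued functions, and let $\mathcal F=\prod_h\mathcal F_h$. The description of $\mathcal F$ lists the decoders of each level without marking the true one.

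**Completeness.** At step $j+2$, the law of the cost and next state depends on the token only through $\phi_j(x_j)$. Every backup thus lies in $\mathcal F(\phi_j)$. By backward induction, $\mathcal F$ contains every $Q^{\pi,\nu}$.

**Coverage.** Choosing the good arm and quitting form an equilibrium of value 0. On the good arm, each state has probability at most $1/X$ under any opponent, while each triple has probability $1/(16X)$ in the data. All triples in the first two layers and on the quitting path have probability at least $1/8$ in the data. Hence $C\le16$.

**Sample complexity.** The description of $\mathcal F$ yields a list of at most $2K^L$ games that contains the true one. Its logarithmic size is $O(H^2)$, so Theorem 1 gives item 3.

On the bad arm the opponent can force cost 1 by playing $b_j=\phi_j(x_j)$ throughout. The gap of a policy is therefore the probability that it chooses $i^*$ when the opponent plays.

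### C.2 The lower bound

Draw $i^*$ and all decoders independently and uniformly, and let $\phi_j=\phi_{j,1}$ be the true decoders. Let $\mathcal D$ be the dataset. Let $\mathcal D_0$ be an independent dataset from the game in which both arms are good. Put

$$
\zeta=Ln^2/X+n2^{-L}.
$$

The next lemma shows that the data are nearly independent of the true decoder of any one level.

**Lemma 12.** *For each $j$ and each value of $i^*$, the laws of $(\mathcal D,\phi_j)$ and $(\mathcal D_0,\phi_j)$ are within total variation $\zeta$.*

*Proof.* Fix a reference decoder $\psi_{j'}$ for every level $j'$. Generate the trajectories using the reference decoders, and then apply an independent uniform permutation $\rho_{j'}$ to the tokens of each level. This produces the correct joint law of $\mathcal D$ and the decoders $\phi_{j'}=\psi_{j'}\circ\rho_{j'}^{-1}$.

Condition on all actions, which the behavior policies draw independently of the states. On the bad arm, a uniform alive token matches the opponent's bit with probability $1/2$. The token of level $j'$ is therefore alive with probability $2^{1-j'}$, which is the fraction of alive tokens. It is uniform within the alive set and within the dead set, and hence uniform on $[X]$. The same holds on the good arm by definition.

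Consequently, at any single level, the tokens of the trajectories that do not quit are i.i.d. uniform before the permutation. The permuted tokens of level $j$ are then i.i.d. uniform and independent of $\rho_j$.

Now take $j'\ne j$. With probability at least $1-n^2/(2X)$, its unpermuted tokens are distinct. In that case, given the unpermuted data and all other permutations, the permuted tokens form a uniform tuple of distinct elements. This tuple is within total variation $n^2/(2X)$ of an i.i.d. uniform one. Replacing the tokens of all levels $j'\ne j$ by fresh uniform tokens thus changes the joint law by at most $Ln^2/X$.

Finally, setting all costs to zero changes the law by at most $n2^{-L}$. The result is the law of $(\mathcal D_0,\phi_j)$. $\blacksquare$

*Proof of item 4.* Consider a stagewise learner that makes at most $q$ calls. Its *decoy run* uses the same data and coins, but the oracle answers from the class built from the decoys alone. Let $\Omega_j$ be the event that some query at step $j+2$ in the decoy run would be answered differently by the full class. Outside $\bigcup_j\Omega_j$, the real run and the decoy run coincide.

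The event $\Omega_j$ is determined by the data, the coins, the decoys and $\phi_j$. The coins and decoys are independent of $(\mathcal D,\phi_j)$. By Lemma 12, replacing $\mathcal D$ by $\mathcal D_0$ changes the probability of $\Omega_j$ by at most $\zeta$.

With data $\mathcal D_0$, consider the run that uses the full class at step $j+2$ and the decoy classes elsewhere. On $\Omega_j$, it agrees with the decoy run up to the first query whose answers differ. The answer it then receives lies in no decoy cube, since otherwise it would also be the lexicographically first minimizer over the decoy class. So this answer lies in $\mathcal F(\phi_{j,1})$ and in none of the other $K-1$ cubes of that level.

Each answer can be exclusive in this sense to at most one of the $K$ indices. The run is unchanged by permuting the decoders of level $j$, which are i.i.d. and independent of its other inputs. By symmetry, some answer is exclusive to index 1 with probability at most $q/K$. Therefore, with the real data,

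$$
\mathbb P\Big(\bigcup_j\Omega_j\Big)\le L\Big(\frac qK+\zeta\Big).
$$

The output of the decoy run on $\mathcal D_0$ is independent of $i^*$, so it chooses the bad arm with probability $1/2$. Returning to $\mathcal D$ changes this probability by at most $\zeta$. Hence the real run satisfies

$$
\mathbb E[\mathrm{Gap}(\widehat\pi)]\ge\frac12-\zeta-L\Big(\frac qK+\zeta\Big).
$$

For $n,q\le2^{L/2}=2^{H/2-1}$, we have $q/K\le2^{-L/2}$ and $\zeta\le L2^{-L}+2^{-L/2}$. The right-hand side is then $1/2-O(H2^{-H/2})$. The bound holds on average over the instances, so it holds for at least one of them. $\blacksquare$
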